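# Random Sampling from a Duplicate-Free Index

Claude

*Autonomous unpublished manuscript*

## Abstract

How many queries does it take to draw a uniformly random document from a search engine that shows only the top $k$ matches of each query? Bar-Yossef and Gurevich designed samplers for this task and left two questions open: whether much cheaper samplers exist, and how to measure a corpus with its duplicates discounted. We show that the answer to the first question is governed by duplicates.

Fix $0<\delta<1/2$ and a pool of terms. Call two documents near-duplicates if they disagree on less than a $\delta$ fraction of the pool. Consider corpora of about $N$ documents in which no document has more than $k$ near-duplicates, itself included. With conjunctions of terms and negated terms as queries, the worst-case cost of sampling is, up to factors polylogarithmic in $N$,
$$(N/k)^{\gamma},\qquad \gamma=1-\log_2(1+2\delta).$$
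The upper bound comes from a new random walk. Its samples are exactly uniform over the whole corpus, however the engine ranks its results. The lower bound holds for all adaptive samplers, even approximate ones. The same bounds hold for estimating the corpus size.

When disjunctions of $w$ terms are allowed, the optimal exponent decays exponentially in $w$, and no faster. When large clusters of near-duplicates are allowed and $k=N^{o(1)}$, sampling the raw corpus takes $N^{1-o(1)}$ queries of bounded depth and polylogarithmic length. Yet $O(\log N)$ such queries produce a near-uniform *cluster*, provided that the ranking is static and there are $\Omega(N)$ well-separated clusters.

## 1 Introduction

An outsider who wants to audit a search engine has little to work with. She can submit queries, and for each one she sees at most $k$ results, selected by the engine. Bharat and Broder [6] proposed to base such audits on random documents drawn through this interface. A uniform sample reveals the freshness of an index, its share of spam, and its overlap with other indices.

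Several samplers have been proposed since. This paper determines what the task inherently costs.

**The Bar-Yossef–Gurevich approach** Bar-Yossef and Gurevich [4] submit random queries from a pool and correct the resulting bias by Monte Carlo methods. They discard every query that *overflows*, that is, has more than $k$ matches. Documents that match only such queries are lost, and the remaining documents are weighted only approximately. Their random walk sampler also needs a spectral gap, which they estimate experimentally.

Their paper ends with two open problems. One is to find far more efficient samplers. The other is to carry out measurements on the duplicate-free corpus, as opposed to the raw one.

**Our contributions** We describe a document by the pool terms that it contains. The distance between two documents is the fraction of the pool on which they disagree. A corpus is *$\delta$-spread* if each document has at most $k$ documents at distance less than $\delta$, counting itself. A *keyword query* is a conjunction of terms and negated terms. Put
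$$\gamma(\delta)=1-\log_2(1+2\delta).$$

Our main result is that, for each fixed $0<\delta<1/2$, sampling from $\delta$-spread corpora of between $N/2$ and $N$ documents costs $(N/k)^{\gamma(\delta)}$ keyword queries, up to polylogarithmic factors (Theorems 13 and 17). So does estimating the corpus size (Theorems 14 and 17).

As $\delta\to0$, the exponent tends to $1$, which corresponds to listing the corpus $k$ documents at a time. It is about $0.42$ at $\delta=1/4$, and it vanishes at $\delta=1/2$.

**Tournament sampler** The upper bound is attained by a *perfect* sampler, with recall $1$ and bias $0$. It computes no bias weights, and its spectral gap is proved for every $\delta$-spread corpus.

The sampler refines an overflowing query by random terms, obtaining a binary tree of queries. Documents play a knockout tournament along this tree, and fair coins decide the matches. A step of the walk draws a fresh tournament and moves from the current document to the one that eliminates it.

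For example, suppose that a term separates one document $x$ from 99 others. The 99 play among themselves, and their winner meets $x$. For any particular $y$ among them, $x$ eliminates $y$ exactly as often as $y$ eliminates $x$. The walk is therefore symmetric, although the sampler never learns the sizes of the two branches.

**Lower bounds** We hide half of the corpus in a random subcube and rank it below random decoys. A broad query returns only decoys, while a narrow query rarely meets the subcube. The sampler is optimal because no $\delta$-spread set of comparable size is much harder to meet than this subcube.

We also consider conjunctions of clauses, each a disjunction of at most $w$ literals. For fixed $w$, the optimal exponent lies between $(1-2\delta)^{4w}/(3w)$ and $(1-2\delta)^{w-1}$ (Theorems 15 and 19). For fixed $\delta$, width $O(\log\log N)$ brings the cost down to $O(\log^4N)$.

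**Duplicate-free measurements** Finally, we allow arbitrarily large clusters of near-duplicates. For $k=N^{o(1)}$, sampling the raw corpus then takes $N^{1-o(1)}$ queries of bounded depth and polylogarithmic length (Theorem 20). On the very same corpora, $O(\log N)$ such queries give a near-uniform cluster (Theorem 21). In this setting the duplicate-free measurement is exponentially cheaper than the raw one.

Section 2 discusses earlier work, and Sections 3 and 4 set up the tools and the model. Section 5 presents the sampler, Section 6 the lower bounds, and Section 7 the results on large clusters. Short proofs are given in place, and the others are collected in the appendices.

## 2 Related work

Broder *et al.* [7] and Bar-Yossef and Gurevich [3] developed pool-based estimators for the corpus size and other aggregates. The latter work essentially removes the bias caused by approximate weights. These guarantees concern the documents that the pool's queries return.

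The closest algorithms are those for hidden databases. Dasgupta, Das, and Mannila [9] refine a query by random attributes until it stops overflowing, and then apply rejection sampling. Dasgupta *et al.* [10] obtain unbiased estimates from a similar descent. We use their query tree, but not their way of sampling from it. Sheng *et al.* [23] give optimal algorithms for retrieving an entire database. We know of no earlier tight bound for sampling in terms of the distances between documents.

Stockmeyer [24] and Ron and Tsur [21] estimate the size of a hidden set by testing whether it meets sets from a given family. Hiding a dense part behind scattered points is the idea of the Ron–Tsur lower bound for intervals. Our hard corpora carry this idea to subcubes, under a minimum distance constraint.

With unrestricted queries, hashing gives efficient counting and exact sampling [24, 5]. Short parity constraints are known to suffice when the solutions are far apart [12, 1]. We use that observation in Theorems 15 and 21. Sampling coordinates to detect similarity is the locality-sensitive hashing of Indyk and Motwani [16]. Counting well-separated clusters was studied for streams by Chen and Zhang [8].

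Our analysis also draws on Plotkin's double counting [19], path bounds for eigenvalues [11], size estimation from return times [18], and exact sampling of regenerative chains through Bernoulli factories [2, 13, 15]. Lemma 18 adapts Razborov's encoding proof of the switching lemma [20]. Lovett, Wu, and Zhang [17] previously used such an encoding for restrictions that leave many variables free.

## 3 Preliminaries

### 3.1 Conventions and notations

Logarithms written $\log$ are to base 2. For functions on a finite set, $\langle f,g\rangle=\sum_x f(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. The all-ones function is $\mathbf 1$.

### 3.2 Wald's identity

We use the following standard form.

**Lemma 1.** *Let $Y_1,Y_2,\dots\ge0$. Suppose that the event $\{T\ge i\}$ is determined by the history before $Y_i$, and that $Y_i$ has expectation at most $c$ given that history. Then $\mathbb E\sum_{i\le T}Y_i\le c\,\mathbb E T$.*

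### 3.3 Bernoulli factories

The next result is the case $C=2$, $\epsilon=1/2$ of Theorem 1 in [15].

**Theorem 2** (Huber). *There is a procedure that, given independent coins of unknown heads probability $p\le1/4$, produces a coin of heads probability exactly $2p$. It uses at most $38$ coins in expectation.*

### 3.4 Random restrictions

A *$p$-random restriction* $\rho\in\{0,1,*\}^n$ leaves each variable free with probability $p$, and otherwise gives it a uniform value, independently across variables. The *density* $\mu(q)$ of a Boolean function $q$ is the fraction of $\{0,1\}^n$ that satisfies it. We say that $q$ *survives* $\rho$ if the restricted function $q|_\rho$ is satisfiable. Note that $\mathbb E\,\mu(q|_\rho)=\mu(q)$.

Following Rossman [22], $q$ has *criticality* at most $\lambda\ge1$ if, for all $p$ and all integers $j\ge 1$,
$$\Pr(q|_\rho\text{ has decision tree depth at least }j)\le(p\lambda)^j .$$
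A function of $s$ variables has criticality at most $s$, since at least $j$ of them must stay free. Bounded depth gives much more.

**Theorem 3** (Harsha, Molli, and Shankar [14], Theorem 1.1). *For fixed $d$, an AND/OR formula of depth $d+1$ with at most $s\ge2$ literals has criticality $O((\log s)^d)$.*

## 4 Formal framework

### 4.1 Search engines

Fix a *pool* $\mathcal P$ of $n$ terms, phrases, or other queries, possibly with repetitions. The *vector* of a document $x$ has $x_i=1$ if $x$ matches the $i$-th member of the pool, and $x_i=0$ otherwise. Different documents may have the same vector.

A *literal* is a condition $x_i=0$ or $x_i=1$. A *width-$w$ query* is a conjunction of clauses, each a disjunction of at most $w$ literals. *Keyword queries* are those of width 1, including the empty conjunction. The *length* of a query is its number of literal occurrences.

**Definition 4** (Search engine). A search engine has a nonempty corpus $\mathcal D$, a space $\mathcal Q$ of Boolean queries over the pool, and a result limit $k$. If a query has at most $k$ matches, the engine returns all of them. Otherwise it reports an overflow and returns $k$ matches of its choice. Its ranking is *static* if it always lists the first matches in one fixed order on $\mathcal D$.

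### 4.2 Search engine samplers

**Definition 5** (Sampler). A sampler submits queries, fetches returned documents to learn their vectors, and outputs a document. Its *query cost* is the expected number of queries. It is *perfect* if the output is exactly uniform on $\mathcal D$.

A perfect sampler thus has recall 1 and bias 0 in the sense of [4]. All our algorithms are given a bound $N\ge\max(|\mathcal D|,k,2)$.

### 4.3 Near-duplicates

Let $\operatorname{dist}(x,y)=|\{i:x_i\ne y_i\}|/n$.

**Definition 6.** Let $0<\delta\le1/2$. A corpus is:

1. *$\delta$-separated* if every two documents are at distance at least $\delta$;
2. *$\delta$-spread* if each document has at most $k$ documents, itself included, at distance less than $\delta$;
3. *$(\alpha,\delta)$-clustered*, where $0<2\alpha<\delta$, if every distance is either at most $\alpha$ or at least $\delta$.

Separated corpora are the duplicate-free ones, and every separated corpus is spread. In a clustered corpus, being within distance $\alpha$ is an equivalence relation, whose classes we call *clusters*. The algorithms know $\delta$, and $\alpha$ where relevant.

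The limit $k$ in the second condition cannot be raised if we want a perfect sampler. When $k+1$ documents share a vector, the engine may never show one of them.

### 4.4 Other assumptions

As in [4], the corpus does not change during a measurement, and reported hit counts are not used. The lower bounds assume that such counts are unavailable. We also assume that fetching a document gives its vector exactly.

Distance is measured relative to the whole pool. A constant $\delta$ therefore calls for frequent terms or other broad queries, unlike the rare phrases used in [4].

## 5 Tournament sampler

In this section the corpus is $\delta$-spread. We fix an integer $t\ge0$ and write
$$m=k2^t,\qquad \beta=\tfrac12+\delta,\qquad\gamma=\gamma(\delta).$$
Thus $\beta^{-t}=(m/k)^\gamma$.

### 5.1 Random tournaments

**Definition 7** (Random tournament). Independently draw uniform indices $i_1,i_2,\dots\in\{1,\dots,n\}$, uniform bits $z_1,z_2,\dots$, and a uniform *priority* in $[0,1]$ for each document.

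1. The *root* is the query $x_{i_1}=z_1\wedge\dots\wedge x_{i_t}=z_t$. It has depth $t$.
2. An overflowing node of depth $j-1$ has two children of depth $j$, obtained by appending $x_{i_j}=0$ and $x_{i_j}=1$. The child with value $z_j$ is *preferred*. Nodes that do not overflow are leaves.
3. A document is *active* if it matches the root and has priority at most $1/k$.
4. The *winner* of a leaf is its active document of smallest priority, if there is one. Its other active documents *lose to* the winner.
5. If both children of a node have winners, the winner of the preferred child wins the node, and the other loses to it. If only one child has a winner, that document wins the node.
6. The winner of the root, if any, loses to a special state $\bot$.

For an active document $x$, let $\operatorname{next}(x)$ be the state to which it loses. Every document is active with probability $1/m$, even conditioned on all the indices.

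Let $J$ be the least $j$ such that every two documents at distance at least $\delta$ differ on one of $i_1,\dots,i_j$. Then
$$\Pr(J>j)\le\tfrac12N^2e^{-\delta j},\qquad \mathbb E J=O(\delta^{-1}\log N).\tag{1}$$
An overflowing node has more than $k$ matches, and hence two matches at distance at least $\delta$. So every overflowing node has depth less than $J$.

Starting from an active document and applying $\operatorname{next}$ repeatedly, we reach $\bot$ within $J+2$ moves. Indeed, there is at most one move inside a leaf, at most one at each ancestor of that leaf, and one final move.

### 5.2 The random walk

The walk has state space $\mathcal D\cup\{\bot\}$. From a document $x$ it moves according to
$$P(x,y)=\Pr(\operatorname{next}(x)=y\mid x\text{ is active}).$$
From $\bot$ it moves to the winner of the root of an unconditioned tournament, and stays at $\bot$ if there is none.

**Proposition 8.** *For all documents $x,y$, we have $P(x,y)=P(y,x)$ and $P(x,\bot)=m\,P(\bot,x)$.*

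*Proof.* A document wins the root exactly when it is active and loses to $\bot$. This gives the second identity. For the first, it suffices to show that "$x$ loses to $y$" and "$y$ loses to $x$" are equally likely.

Condition on the indices and on $z_1,\dots,z_t$. This fixes the tree, and we may assume that $x$ and $y$ both match the root. If they lie in the same leaf, exchanging their priorities exchanges the two events.

Otherwise, let their lowest common ancestor have depth $j-1$. One of them loses to the other exactly when they win the two children of this node. That condition depends only on the priorities and on $z_{j+1},z_{j+2},\dots$. The independent fair bit $z_j$ then decides which one loses. □

### 5.3 Simulating a step

A step does not need the whole tournament. Figure 1 explores only the necessary part, drawing random choices when they are first used. It never looks at the results of an overflowing query, so the engine's ranking has no effect on it.

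```
Function step(x)
  if x = ⊥ return winner(root)
  fetch x, and set z_j := x_{i_j} for j = 1, ..., t
  draw the priority of x uniformly from [0, 1/k]
  submit the queries on the path from the root to the leaf of x
  if the winner y of this leaf is not x, return y
  for each internal node q on the path, from the bottom up
    if x does not match the preferred child q' of q
      y := winner(q')
      if y ≠ ⊥ return y
  return ⊥

Function winner(q)
  submit q
  if q does not overflow
    return its active result of smallest priority, or ⊥ if none
  y := winner(preferred child of q)
  if y ≠ ⊥ return y
  return winner(other child of q)
```

Figure 1: One step of the walk.

**Proposition 9.** *From any state, a step takes $O(\delta^{-1}\log N)$ keyword queries in expectation and at most one fetch. Its queries have length at most $\max(t,J)$.*

*Proof.* Condition on the indices and the bits. Apart from the leaf of $x$, the procedure inspects leaves in a fixed order and stops at the first one containing an active document. Let $U$ be the number of documents in the leaves inspected without success. Each inspected document is active independently with probability $1/k$, so $\mathbb EU\le k$.

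Consider an overflowing node that is submitted. Either it is an ancestor of the leaf of $x$, or it is an ancestor of the successful leaf, or all its matches are among those $U$ documents. Nodes of equal depth have disjoint matches, so there are at most $JU/k$ nodes of the last kind.

Thus at most $3J$ overflowing nodes are submitted in expectation. Every submitted node is the root or a child of one of them, for a total of at most $6J+1$. Now apply (1). □

### 5.4 The spectral gap

The exponent $\gamma$ enters through the following lemma, proved in Appendix A.1.

**Lemma 10.** *Every set of $M$ documents contains an active document with probability at least*
$$\beta^t\,\frac{M}{M+2m}.$$

Let $Q$ be the restriction of $P$ to $\mathcal D\times\mathcal D$. By Proposition 8 it is symmetric, and therefore
$$\mathcal E(f):=\langle f,(I-Q)f\rangle=\tfrac12\sum_{x,y\in\mathcal D}Q(x,y)(f(x)-f(y))^2+\sum_{x\in\mathcal D}P(x,\bot)f(x)^2 .$$
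Define
$$L=2+\lceil\delta^{-1}\ln(N^2m)\rceil,\qquad \Lambda=8L\,(3+\ln N)\,(m/k)^\gamma .$$

**Theorem 11.** *For every $f:\mathcal D\to\mathbb R$ and every set $\mathcal T$ of at most $4m$ documents,*
$$\sum_{x\in\mathcal T}f(x)^2\le\Lambda\,\mathcal E(f).$$
*Consequently $\|Q\|<1$, and $\|Q\|\le1-1/\Lambda$ if $|\mathcal D|\le4m$.*

*Proof.* Put $f(\bot)=0$, and for a random tournament let
$$Z=\sum_{x\text{ active}}\big(f(x)-f(\operatorname{next}(x))\big)^2 .$$
Each document is active with probability $1/m$, so $\mathbb EZ\le2\mathcal E(f)/m$.

Let $a_1\ge a_2\ge\cdots$ be the values of $|f|$ on $\mathcal T$. Let $p_j$ be the probability that one of the first $j$ documents in this order is active. We have $p_j\ge1/m$, while $\Pr(J+2>L)\le1/(2m)$ by (1).

Hence, with probability at least $p_j/2$, one of these $j$ documents is joined to $\bot$ by at most $L$ moves. On that event, the Cauchy–Schwarz inequality gives $a_j^2\le LZ$. Taking expectations and applying Lemma 10,
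$$a_j^2\le\frac{4L\,\mathcal E(f)}{m\,p_j}\le4L\beta^{-t}\Big(\frac1m+\frac2j\Big)\mathcal E(f).$$
The sum of $1/m+2/j$ over $j\le|\mathcal T|$ is at most $6+2\ln N$. This proves the inequality.

Since $Q$ is nonnegative, $|\langle f,Qf\rangle|\le\|f\|^2-\mathcal E(|f|)$. Taking singletons for $\mathcal T$ gives $\|Q\|<1$. Taking $\mathcal T=\mathcal D$ gives the last claim. □

An *excursion* is the walk from $\bot$ until it is next at $\bot$. Let $Y_f$ be the sum of $f$ over the documents that it visits, with multiplicity. Write $\nu(x)=P(\bot,x)$ for $x\in\mathcal D$.

**Corollary 12.** *An excursion visits every document exactly $1/m$ times in expectation:*
$$\sum_{s\ge0}Q^s\nu=\tfrac1m\mathbf 1.\tag{2}$$
*Thus $mY_f$ is an unbiased estimator of $\sum_xf(x)$. If $f$ is supported on at most $4m$ documents, then $\mathbb EY_f^2\le2\Lambda\|f\|^2/m$.*

*Proof.* Let $G=(I-Q)^{-1}=\sum_{s\ge0}Q^s$. Proposition 8 gives $\nu=(I-Q)\mathbf 1/m$, and (2) follows. Expanding the square and using the Markov property,
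$$\mathbb EY_f^2=\big(2\langle f,Gf\rangle-\|f\|^2\big)/m .$$
Let $g=Gf$. Applying Theorem 11 to $g$ on the support of $f$ gives $\mathcal E(g)=\langle f,g\rangle\le\|f\|\sqrt{\Lambda\mathcal E(g)}$. Hence $\langle f,Gf\rangle\le\Lambda\|f\|^2$. □

### 5.5 The outer procedure

Take $t=\lceil\log(N/k)\rceil$, so that $N\le m<2N$, and let $H=\lceil\Lambda\ln(4\sqrt N)\rceil$. A *run* from $x$ follows the walk for $H$ steps, stopping early at $\bot$. It *succeeds* if it does not reach $\bot$. By Theorem 11, its success probability satisfies
$$\sigma(x)=(Q^H\mathbf 1)(x)\le e^{-H/\Lambda}\sqrt N\le\tfrac14 .\tag{3}$$

By (2), we obtain a uniform document if we observe an excursion at a random time, giving all times equal weight. The sampler in Figure 2 selects block $j$ of $H$ consecutive times with probability $2^{-j-1}$. It compensates by doubling the chance of getting through each earlier block, which (3) and Theorem 2 allow.

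```
Function TournamentSampler()
  repeat
    draw B with Pr(B = j) = 2^(-j-1) for j = 0, 1, ...
    draw R uniformly from {0, ..., H-1}
    X := step(⊥)
    B times: if X ≠ ⊥ then X := boost(X)
    R times: if X ≠ ⊥ then X := step(X)
  until X ≠ ⊥
  return X

Function boost(x)
  toss a 2σ(x)-coin by Theorem 2, using runs from x as σ(x)-coins
  if it comes up tails, return ⊥
  make fresh runs from x until one succeeds, and return its endpoint
```

Figure 2: The tournament sampler.

**Theorem 13.** *On every $\delta$-spread corpus of at most $N$ documents, and for every ranking, the tournament sampler is perfect. It uses keyword queries only. Its query cost and its expected number of fetches are*
$$O\!\left(\frac N{|\mathcal D|}\cdot\Big(\frac Nk\Big)^{\gamma(\delta)}\cdot\frac{\log^4N}{\delta^2}\right).$$

Appendix A.2 contains the proof.

### 5.6 Estimating aggregates

The sampler is most efficient when $N$ is within a constant factor of $|\mathcal D|$. Estimation needs only a crude bound $N$, and it can supply such a value.

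**Theorem 14.** *Let $\mathcal D$ be $\delta$-spread, let $f:\mathcal D\to[-1,1]$ be computable from a fetched document, and let $0<\varepsilon<1$. There is an algorithm that, with probability at least $2/3$, estimates $\sum_xf(x)$ to within $\varepsilon|\mathcal D|$ using*
$$O\big(\lceil|\mathcal D|/k\rceil^{\gamma(\delta)}\,\varepsilon^{-2}\delta^{-2}\log^5N\big)$$
*keyword queries.*

Taking $f=\mathbf 1$ estimates the corpus size. The algorithm increases $t$ until excursions become short, and then applies Corollary 12. It is analyzed in Appendix A.3.

### 5.7 Choosing the query pool

If the engine accepts disjunctions, we can replace the pool by one with a better value of $\delta$.

**Theorem 15.** *With width-$w$ queries, $\delta$-spread corpora of between $N/2$ and $N$ documents have a perfect sampler of query cost*
$$O\big((N/k)^{(1-2\delta)^{w-1}}\,\delta^{-2}\log^4N\big).$$

*Proof.* Let $v$ be the largest odd integer not exceeding $w$, and put $\theta=(1-2\delta)^v$. Take as the new pool the parities $x_{j_1}\oplus\dots\oplus x_{j_v}$, over all $v$-tuples of indices. A parity and its negation are both width-$v$ queries with at most $2^v$ clauses.

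Documents at distance $d$ have new distance $(1-(1-2d)^v)/2$, which increases with $d$. The corpus is therefore $\delta'$-spread for the new pool, where $\delta'=(1-\theta)/2\ge\delta$. Finally, $\gamma(\delta')=-\log(1-\theta/2)\le\theta$, so Theorem 13 gives the bound. □

For fixed $\delta$, a width of $O(\log\log N)$ makes the cost $O(\log^4N)$. By (1), the queries then have polylogarithmic length with high probability.

## 6 Lower bounds

Call an algorithm *accurate* on a class of corpora if it does one of the following on every corpus of the class, under every static ranking:

- it outputs a document whose distribution is within total variation distance $1/10$ of uniform; or
- it estimates $|\mathcal D|$ to within $|\mathcal D|/5$ with probability at least $2/3$.

The algorithm may be adaptive, and its computation is unrestricted. All lower bounds concern the worst-case query cost for sufficiently large $N$.

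### 6.1 Hard corpora

Let $\mathcal D_0$ consist of $\lceil N/2\rceil$ *decoys* with independent uniform vectors. Independently draw a $p$-random restriction $\rho$. Form $\mathcal D_1$ by adding $\lfloor N/2\rfloor$ *hidden* documents, whose vectors are independent uniform completions of $\rho$. Rank all the decoys first.

**Lemma 16.** *Suppose that $\mathcal Q$ has at most $2^S$ inequivalent queries, where $S\ge\log N$, and put $\mu_0=32(k+S)/N$. Suppose that every query of density less than $\mu_0$ survives $\rho$ with probability at most $h$. If a class of corpora contains $\mathcal D_0$ and $\mathcal D_1$ with probability $1-o(1)$, then every algorithm accurate on that class has query cost at least $1/(4h)$.*

*Proof.* A query of density at least $\mu_0$ matches at least $16(k+S)$ decoys in expectation. By the Chernoff bound, it matches at most $k$ of them with probability at most $e^{-2S}$. So, with probability $1-o(1)$, all such queries overflow on $\mathcal D_0$, and $\mathcal D_0$ is in the class. This event depends only on the decoys.

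Let the algorithm have query cost at most $C$, and run it on both corpora with the same coins. On the above event, the runs can differ only if some query of the first run has density below $\mu_0$ and survives $\rho$. The first run is independent of $\rho$. Hence the runs differ with probability at most $Ch+o(1)$.

An accurate sampler outputs a decoy with probability at least $0.9-o(1)$ in the first run and at most $0.6+o(1)$ in the second. An accurate estimator must give different outputs with probability at least $1/3-o(1)$. In both cases $Ch\ge1/4$. □

For the rest of this section, fix $0<\delta<1/2$ and take
$$n=\lceil\ln^3N\rceil,\qquad\eta=2/\ln N,\qquad p=2(\delta+\eta).$$
Two hidden documents differ in each coordinate independently with probability $\delta+\eta$. For all other pairs this probability is $1/2$. By Hoeffding's inequality, a given pair is at distance less than $\delta$ with probability at most $e^{-2\eta^2n}\le N^{-8}$. Thus both corpora are $\delta$-separated with probability $1-o(1)$.

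Repeating every coordinate equally often extends the bounds below to pools whose size is any multiple of $n$.

### 6.2 Keyword queries

**Theorem 17.** *Fix $0<\delta<1/2$. Every algorithm that uses keyword queries, of any length, and is accurate on $\delta$-separated corpora of between $N/2$ and $N$ documents has query cost*
$$\Omega\!\left(\Big(\frac{N}{k+\log^3N}\Big)^{\gamma(\delta)}\right).$$

*Proof.* There are at most $3^n+1$ inequivalent keyword queries, so we take $S=2n$. If $\mu_0>1$, Lemma 16 with $h=1$ suffices. Assume that $\mu_0\le1$.

A satisfiable keyword query on $j$ distinct variables has density $\mu=2^{-j}$. It survives with probability $((1+p)/2)^j=\mu^{\gamma(\delta+\eta)}$. Since $\gamma(\delta+\eta)\ge\gamma(\delta)-3\eta$ and $\mu_0\ge1/N$, Lemma 16 applies with $h=e^6\mu_0^{\gamma(\delta)}$. □

This matches Theorems 13 and 14 up to polylogarithmic factors, for every $k$. In particular, exact uniformity costs no more than approximate uniformity, up to those factors.

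### 6.3 Queries with disjunctions

For wider queries we must again show that low density makes survival unlikely. The usual switching lemma requires $p=O(1/w)$, whereas our $p$ is about $2\delta$. The following inequality, proved in Appendix B, holds for all $p$.

**Lemma 18.** *Let $0<p<1$ and $K=((1+3p)/(1-p))^w$. A width-$w$ query of density $\mu$ survives a $p$-random restriction with probability at most $2\mu^{1/(3wK)}$.*

**Theorem 19.** *Fix $0<\delta<1/2$ and $w\ge1$. Every algorithm that uses width-$w$ queries, of any length, and is accurate on $\delta$-separated corpora of between $N/2$ and $N$ documents has query cost*
$$\Omega\!\left(\Big(\frac{N}{k+\log^{3w}N}\Big)^{(1-2\delta)^{4w}/(3w)}\right).$$

*Proof.* There are at most $S=(2n+1)^w$ clauses, and hence at most $2^S$ inequivalent queries. Since $1+6\delta<(1-2\delta)^{-3}$ and $p\to2\delta$, we have $K\le(1-2\delta)^{-4w}$ for large $N$. Combine Lemmas 16 and 18. □

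## 7 Corpora with many duplicates

We now drop the spread assumption. Throughout this section, $0<2\alpha<\delta<1/2$ are fixed.

### 7.1 Raw measurements

A single large cluster makes the raw corpus hard to sample, even with a much richer query language.

**Theorem 20.** *Let the queries be AND/OR formulas of length at most $s$ and criticality at most $\lambda$, over a pool of size*
$$n\ge\max(\ln^2N,\;2^{a+3}\lambda\ln N),\qquad a\ge1.$$
*Consider the $(\alpha,\delta)$-clustered corpora with at most $N$ documents, at least $N/2$ clusters, and pairwise distinct vectors. Every algorithm accurate on these corpora has query cost*
$$\Omega\!\left(\Big(\frac N{k+s\log n+\log N}\Big)^{a/(a+1)}\right).$$

Appendix C.1 contains the proof. Suppose that $k$ and $s$ are $N^{o(1)}$ and that $\ln^2N\le n\le N$. The bound is then $N^{1-o(1)}$ in both of the following cases:

- The formulas have arbitrary depth, and $s=o(n/\log N)$.
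- The formulas have bounded depth, and $s=n^{O(1)}$. This uses Theorem 3.

### 7.2 Duplicate-free measurements

Assume a static ranking, and represent each cluster by its highest-ranked document. A representative is never outranked by its own duplicates, so a hash only has to separate it from distant documents. Short parities can do that.

**Theorem 21.** *Let $0<\varepsilon\le1/4$. Suppose that the ranking is static and that the corpus is $(\alpha,\delta)$-clustered, with at most $N$ documents and an unknown number $M$ of clusters. There is a sampler whose output is within total variation distance $2\varepsilon$ of a uniform representative. Its query cost is*
$$O\big((N/M)(\varepsilon^{-1}+\log N)\big).$$
*Its queries are conjunctions of disjunctions and have length $(\log(N/\varepsilon))^{O(1)}$.*

The sampler is described in Appendix C.2. For constant $\varepsilon$, it makes $O(\log N)$ queries on the corpora of Theorem 20. The frequency with which its trials succeed also gives an estimate of $M$.

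## 8 Conclusions

We determined, up to polylogarithmic factors, the number of keyword queries needed to sample from a $\delta$-spread corpus or to estimate its size. The optimum is attained with full recall and no bias. Large clusters of near-duplicates make raw measurements nearly as expensive as listing the corpus, while duplicate-free measurements can remain cheap.

Our results are theoretical. We have run no experiments, and the logarithmic factors would matter at practical sizes. The guarantees also require a pool on which most documents differ in a noticeable fraction of the terms, which may fail for very short pages.

Two questions remain open. For $w\ge2$, our bounds on the optimal exponent do not coincide. We also do not know how much of the factor $N/M$ in Theorem 21 is necessary.

## A Tournament sampler – Proofs

### A.1 The probability of meeting a set

**Lemma 10 (restated)** *Every set of $M$ documents contains an active document with probability at least $\beta^tM/(M+2m)$.*

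*Proof.* For $\mathcal C\subseteq\mathcal D$, let $h_j(\mathcal C)$ be the probability that $\mathcal C$ contains an active document when the root has $j$ literals. Put $c_j=k(2^{j+1}-1)$, so that $c_0=k$ and $c_j=2c_{j-1}+k$. We show by induction on $j$ that
$$h_j(\mathcal C)\ge\beta^j\frac{|\mathcal C|}{|\mathcal C|+c_j}\qquad\text{for all }\mathcal C.$$
This suffices, since $c_t<2m$. The empty set is trivial, so let $M=|\mathcal C|\ge1$. For $j=0$,
$$h_0(\mathcal C)=1-(1-1/k)^M\ge1-e^{-M/k}\ge\frac M{M+k}.$$

Now let $j\ge1$ and $c=c_{j-1}$. The index $i_1$ splits $\mathcal C$ into sets $\mathcal C_0,\mathcal C_1$ of sizes $M_0,M_1$, and the bit $z_1$ selects one of them. The remaining choices are independent of these. By induction,
$$h_j(\mathcal C)\ge\beta^{j-1}\,\mathbb EF,$$
where
$$F=\frac12\Big(\frac{M_0}{M_0+c}+\frac{M_1}{M_1+c}\Big)=1-\frac{c(M+2c)}{2(M_0M_1+cM+c^2)}.$$

As a function of $\omega=4M_0M_1/M^2\in[0,1]$, the last expression is concave. Its values at $0$ and $1$ are, respectively,
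$$A=\frac M{2M+2c}\qquad\text{and}\qquad B=\frac M{M+2c}\ge A.$$
Hence $\mathbb EF\ge A+(B-A)\,\mathbb E\omega$. We must show that this is at least $\beta R$, where $R=M/(M+2c+k)$.

If $M\le k$, then $A\ge R\ge\beta R$ and we are done. Suppose that $M>k$. The product $M_0M_1$ counts the pairs in $\mathcal C$ that differ at $i_1$. At least $M(M-k)/2$ pairs are at distance at least $\delta$, so $\mathbb E\omega\ge2\delta(1-k/M)$. Therefore
$$\mathbb EF\ge(1-2\delta)A+2\delta\Big(B-\frac kM(B-A)\Big).$$
We have $A\ge R/2$. Moreover,
$$\frac kM(B-A)=\frac{kB}{2M+2c}\le\frac{kB}{M+2c+k}=B-R .$$
It follows that $\mathbb EF\ge(1-2\delta)R/2+2\delta R=\beta R$. □

### A.2 Analysis of the sampler

*Proof of Theorem 13.* We first analyze boost$(x)$. Its coin comes up heads with probability $2\sigma(x)$. Given heads, it returns $y$ with probability $Q^H(x,y)/\sigma(x)$. So it returns $y$ with probability $2Q^H(x,y)$, which is also true when $\sigma(x)=0$.

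The coin uses at most $38$ runs in expectation. The search for a successful run takes place with probability $2\sigma(x)$ and then uses $1/\sigma(x)$ runs in expectation. A run has expected length
$$\ell(x)=\sum_{s<H}(Q^s\mathbf 1)(x).$$
By Lemma 1, boost$(x)$ takes at most $40\,\ell(x)$ steps in expectation.

Call one iteration of the outer loop a *trial*. After the first step and $j$ boosts, the probabilities of being at the various documents form the vector $(2Q^H)^j\nu$. The output probabilities of a trial are therefore
$$\sum_{j\ge0}2^{-j-1}\,\frac1H\sum_{r<H}Q^r(2Q^H)^j\nu=\frac1{2H}\sum_{s\ge0}Q^s\nu=\frac{\mathbf 1}{2Hm},$$
by (2). All documents are equally likely, so the sampler is perfect. The expected number of trials is $2Hm/|\mathcal D|$.

Next we bound the cost of a trial. After $j$ boosts, it performs another boost if $B>j$, and fewer than $H$ ordinary steps if $B=j$. Both events have probability $2^{-j-1}$. The expected number of steps is thus at most
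$$1+41\sum_{j\ge0}2^{-j-1}\langle(2Q^H)^j\nu,\ell\rangle=1+\frac{41}2\sum_{s\ge0}\langle Q^s\nu,\mathbf 1\rangle=1+\frac{41|\mathcal D|}{2m}\le22.$$

By Lemma 1, the sampler takes at most $44Hm/|\mathcal D|\le88HN/|\mathcal D|$ steps in expectation. Here $H=O((N/k)^\gamma\delta^{-1}\log^3N)$. Proposition 9 and another application of Lemma 1 give the stated cost. □

### A.3 Analysis of the estimator

*Proof of Theorem 14.* First submit the empty query. If it does not overflow, we have the whole corpus. Assume therefore that $|\mathcal D|>k$.

Write $\Lambda_t$ for the value of $\Lambda$ at parameter $t$. For $t=0,1,\dots$, perform a *round* of $R_t=\lceil40\Lambda_t\log N\rceil$ excursions. Abort the round as soon as the total number of document visits exceeds $2R_t$. At the first $t$ whose round is not aborted, perform $\lceil400\Lambda_t/\varepsilon^2\rceil$ fresh excursions and output the average of $mY_f$.

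Suppose that $4m\le|\mathcal D|$, and fix any set of $4m$ documents. By Corollary 12, the number of visits to this set in an excursion has mean $4$ and variance at most $8\Lambda_t$. By Chebyshev's inequality, the round is completed with probability at most $2\Lambda_t/R_t\le1/(20\log N)$. There are at most $\log N$ such rounds.

Let $t^*$ be the first $t$ with $m\ge10|\mathcal D|$. For this value, $m<20|\mathcal D|$. By Markov's inequality, round $t^*$ is aborted with probability at most $|\mathcal D|/(2m)\le1/20$. Hence, with probability at least $0.9$, the final value of $m$ satisfies
$$|\mathcal D|/4<m<20|\mathcal D|.\tag{4}$$

Given (4), Corollary 12 bounds the variance of $mY_f$ by $2\Lambda_tm|\mathcal D|\le40\Lambda_t|\mathcal D|^2$. The average then errs by more than $\varepsilon|\mathcal D|$ with probability at most $0.1$.

It remains to count steps. Round $t$ takes at most $3R_t+1$ steps, and $t^*=O(\log N)$. Under (4), an excursion of the final phase takes at most $5$ steps in expectation. So the rounds up to $t^*$, together with the final phase when (4) holds, take an expected $O(\Lambda_{t^*}(\log^2N+\varepsilon^{-2}))$ steps.

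We have $\Lambda_{t^*}=O((|\mathcal D|/k)^\gamma\delta^{-1}\log^2N)$. By Proposition 9, Lemma 1, and Markov's inequality, these steps exceed the stated query bound with probability at most $0.1$. The total failure probability is at most $0.3$. □

## B Lower bounds – Proofs

**Lemma 18 (restated)** *Let $0<p<1$ and $K=((1+3p)/(1-p))^w$. A width-$w$ query of density $\mu$ survives a $p$-random restriction with probability at most $2\mu^{1/(3wK)}$.*

*Proof.* Let $q$ be the query. Remove tautological clauses and repeated literals, and order the clauses and their literals. A partial assignment *satisfies* a clause if it makes some literal true, and *falsifies* it if it makes all literals false. Call $\rho$ *good* if $q$ survives it. For each good $\rho$, fix a satisfying assignment $x$ that extends it.

*A greedy extension.* Start with $\rho_0=\rho$. In round $r$, let $E_r$ be the first clause not satisfied by $\rho_{r-1}$, and let $V_r$ be its unassigned variables. Obtain $\rho_r$ by setting $V_r$ according to $x$. This satisfies $E_r$.

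The process ends after $T=T(\rho)$ rounds, with every clause satisfied. It assigns at most $wT$ variables, so
$$\mu(q|_\rho)\ge2^{-wT}.\tag{5}$$
The clauses $E_r$ are distinct, and no variable of $V_r$ occurs in the clause of an earlier round. We claim that, for every $l\ge0$,
$$\mathbb E\Big[\mathbf 1_{\text{good}}\binom Tl\Big]\le K^l.\tag{6}$$

*Encoding a set of rounds.* The case $l=0$ is trivial. Otherwise, fix a good $\rho$ and rounds $r_1<\dots<r_l$. Let $W$ be the set of variables that are free in $\rho$ and occur in one of $E_{r_1},\dots,E_{r_l}$.

For $1\le i\le l+1$, define $\tau_i$ by extending $\rho$ to $W$ as follows. A variable of $V_{r_j}$ with $j\ge i$ receives the value that makes its literal in $E_{r_j}$ false. Every other variable of $W$ receives its value in $x$.

For $i\le l$, the assignment $\tau_i$ does not contradict $\rho_{r_i-1}$, so it falsifies no clause before $E_{r_i}$. It does falsify $E_{r_i}$. Indeed, it assigns all variables of that clause, and each one either belongs to $V_{r_i}$ or already had a false literal under $\rho_{r_i-1}$. Thus $E_{r_i}$ is the first clause falsified by $\tau_i$.

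Encode $(\rho,r_1,\dots,r_l)$ by $\tau_1$ and $l$ words of length $w$. The $i$-th word labels each position of $E_{r_i}$:

- *old*, if its variable is assigned by $\rho$ or occurs in some $E_{r_j}$ with $j<i$;
- *flip*, if it is not old and $\tau_i$ differs from $x$ there;
- *keep*, otherwise.

Words for shorter clauses are padded with *old*.

*Decoding.* From $\tau_i$ we find $E_{r_i}$ as the first falsified clause. Changing its *flip* positions gives $\tau_{i+1}$. Continuing in this way, we find all $l$ clauses. The positions that are not old list each variable of $W$ exactly once, and freeing these variables recovers $\rho$. The greedy extension of $\rho$ then identifies the round numbers. So the encoding is injective.

Put $b=2p/(1-p)$. The probability of $\rho$ equals the probability of $\tau_1$ times $b^{|W|}$. Summing over all restrictions $\tau_1$ and all words bounds the left side of (6) by $(1+2b)^{wl}=K^l$.

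*Conclusion.* Multiply (6) by $(2K)^{-l}$ and sum over $l$. This gives
$$\mathbb E\big[\mathbf 1_{\text{good}}(1+1/(2K))^T\big]\le2 .$$
Let $\theta=1/(2wK)$. By (5) and the inequality $1+y\ge2^y$ on $[0,1]$,
$$\mathbb E\big[\mathbf 1_{\text{good}}\,\mu(q|_\rho)^{-\theta}\big]\le2 .$$
Hölder's inequality now yields
$$\Pr(\text{good})\le\big(\mathbb E\,\mu(q|_\rho)\big)^{\frac\theta{1+\theta}}\Big(\mathbb E\big[\mathbf 1_{\text{good}}\,\mu(q|_\rho)^{-\theta}\big]\Big)^{\frac1{1+\theta}}\le2\mu^{1/(2wK+1)}.$$
The lemma follows because $2wK+1\le3wK$. □

## C Corpora with many duplicates – Proofs

### C.1 Raw measurements

*Proof of Theorem 20.* Use the corpora of Section 6.1 with $p=8\ln N/n$. Then $p\lambda\le2^{-a}$.

Two hidden documents have the same vector with probability $(1-p/2)^n\le N^{-4}$. By Hoeffding's inequality and $n\ge\ln^2N$, with probability $1-o(1)$ all distances are within $2/\sqrt{\ln N}$ of their means. These means are $p/2=o(1)$ for hidden pairs and $1/2$ for all other pairs. So both corpora belong to the stated class with probability $1-o(1)$.

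There are $2^{O(s\log n)}$ inequivalent formulas of length at most $s$, so we take $S=O(s\log n+\log N)$. If $\mu_0\ge1$, Lemma 16 with $h=1$ suffices. Assume that $\mu_0<1$.

Let $q$ have density less than $\mu_0$, and let $j\ge1$. If $q|_\rho$ is satisfiable and has decision tree depth less than $j$, then its density is at least $2^{-(j-1)}$. By the criticality bound and Markov's inequality,
$$\Pr(q\text{ survives }\rho)\le2^{-aj}+2^{j-1}\mu_0 .$$
For $j=\lceil\log(1/\mu_0)/(a+1)\rceil$, each term is at most $\mu_0^{a/(a+1)}$. Lemma 16 completes the proof. □

### C.2 Duplicate-free measurements

*Proof of Theorem 21.* Set
$$t=\lceil\log(4N/\varepsilon)\rceil,\qquad R=\lceil\log(N/\varepsilon)\rceil,\qquad u=\ln(2NR/\varepsilon).$$
Let $w$ be the least odd integer with $(1-2\delta)^w\le1/(2t)$. Let $v$ be the least integer with $(\alpha/\delta)^v\le1/(4u)$, and put $\ell=\lceil u\delta^{-v}\rceil$. Then $\ell\alpha^v\le1/2$.

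The sampler repeats the following trial until it produces an output.

1. Submit a conjunction of $t$ independent parity constraints. Each uses $w$ independent uniform indices and a uniform right-hand side. If there is no result, the trial fails. Otherwise, fetch the first result $x$.
2. Submit $R$ independent *similarity queries*. Each is a conjunction of $\ell$ independent clauses. A clause is the disjunction of $v$ literals that are true of $x$, at independent uniform indices. Output $x$ if it is the first result of all $R$ queries.

Both $w$ and $v$ are $O(\log\log(N/\varepsilon))$. Hence all queries, written as conjunctions of disjunctions, have the stated length.

A fixed document $x$ matches the first query with probability $2^{-t}$, whatever the indices are. Let $a(x)$ be the probability that the trial outputs $x$, conditioned on this event.

Suppose that $x$ is a representative. Every higher-ranked document is at distance at least $\delta$ from it. Such a document also matches the first query with conditional probability at most
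$$\Big(\frac{1+(1-2\delta)^w}{2}\Big)^t\le2\cdot2^{-t}\le\frac{\varepsilon}{2N}.$$
It matches a given similarity query with probability at most $(1-\delta^v)^\ell\le e^{-u}=\varepsilon/(2NR)$. Since $x$ matches all its own similarity queries, a union bound gives $a(x)\ge1-\varepsilon$.

Suppose instead that $x$ is not a representative. Its representative outranks it and matches each similarity query with probability at least $1-\ell\alpha^v\ge1/2$. Hence $a(x)\le2^{-R}\le\varepsilon/N$.

A trial therefore succeeds with probability between $2^{-t}(1-\varepsilon)M$ and $2^{-t}(M+\varepsilon)$. Each representative is the final output with probability at least
$$\frac{1-\varepsilon}{M+\varepsilon}\ge\frac{1-2\varepsilon}{M}.$$
This gives the bound on the total variation distance.

The expected number of trials is $O(N/(\varepsilon M))$. A trial reaches its second stage with probability at most $N2^{-t}\le\varepsilon/4$, so it makes at most $1+\varepsilon R/4$ queries in expectation. Lemma 1 gives the stated query cost. □
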